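# Correlated Jamming with a Per-Block Budget: When One Parity Check Is Exactly Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider sending $n$ fair bits over $n$ uses of a binary symmetric channel with crossover probability $p$, against a jammer that sees the transmitted word. The payoff is expected Hamming distortion, and the encoder and decoder may share a secret key. When the jammer's budget of $w<n/2$ flips binds only in expectation, uncoded transmission is known to be an equilibrium strategy. We ask how much coding can gain when the budget binds in every block. For $p=0$, one randomly placed parity bit lowers the distortion from $w/n$ to $w/(n+1)$. Our main result is that no code does better when $K\sqrt n\le w\le n/K$, for an absolute constant $K$. Some restriction is necessary, since the Golay code does better. We also show that coding still gains for $p<w/n^2$. If $w/n$ is bounded away from $1/2$, it gains nothing once $p$ exceeds a constant times $(\log n)/n$.

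## I. Introduction

This paper concerns exact, finite-blocklength equilibria in Joint Source-Channel Communication (JSCC) with a jammer. Gastpar et al. [1] characterized the matched source-channel pairs, for which uncoded transmission attains Shannon's limit. Başar [2] solved a Gaussian game in which the jammer listens to the encoder. Budkuley, Dey and Prabhakaran [3] gave matching conditions under which uncoded transmission and i.i.d. jamming form a Nash equilibrium. Their new example was a binary symmetric source on a jammed binary symmetric channel.

The jammer in [3] is constrained in expectation, which is what makes i.i.d. jamming admissible. A jammer limited to $w$ flips in every block cannot play that strategy. Uncoded transmission guarantees the same distortion as before, but Shannon's converse no longer certifies it. For fixed $w/n$ and no channel noise, that converse leaves room for an improvement of order $(\log n)/n$.

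Several works treat neighbouring questions. Kochman, Mazumdar and Polyanskiy [4] use the same per-block adversary, with deterministic codes and distortion measured in the worst case over the source. Kochman, Ordentlich and Polyanskiy [5] study expected distortion under noise of fixed weight. Their bounds concern bandwidth expansion and gaps of order $n^{-1/2}$. Vora and Kulkarni [6] prove asymptotic minimax theorems for excess distortion. Finite-blocklength converses that count the source words near a reconstruction go back at least to Kostina and Verdú [7]. To our knowledge, none of these determines the value of the per-block game.

We determine it in two regimes. Without channel noise, and for $K\sqrt n\le w\le n/K$, the value is exactly $w/(n+1)$, and the equilibrium code uses a single parity check. With $w/n$ bounded away from $1/2$ and $p$ at least a constant times $(\log n)/n$, uncoded transmission is again exactly optimal.

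The first result cannot follow from counting alone, because a perfect code of radius $w\ge2$ would beat the parity code. The converse must exclude every code close to a perfect one, as well as every mixture of such a code with uncoded transmission.

Section II defines the game. Section III states and proves the results. Section IV illustrates them, and the last two sections discuss their limits and conclude.

## II. System Model and Problem Statement

### A. The Communication Setup

We identify binary words with their supports. We write $+$ for addition of words modulo 2, $|x|$ for weight, $d$ for Hamming distance and $e_j$ for a unit vector.

The source $S$ is uniform on $\{0,1\}^n$. A code is a pair of maps $f,g:\{0,1\}^n\to\{0,1\}^n$, and
$$X=f(S),\qquad Y=X+J+Z,\qquad \hat S=g(Y).$$
The noise $Z$ has i.i.d. $\mathrm{Bern}(p)$ entries, with $0\le p\le 1/2$, and is independent of $(S,J)$ and of the code. The jammer sees $X$ and then chooses $J$. It must satisfy $|J|\le w$ always, where $w$ is an integer with $1\le w<n/2$.

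Both players may use mixed strategies. Thus the code may depend on a key that the encoder and decoder share and the jammer does not see.

### B. The Problem Statement

The user minimizes, and the jammer maximizes,
$$D=\frac1n\,\mathbb E\, d(S,\hat S).$$
The game is finite, so it has a value $D^*$. Uncoded transmission guarantees
$$D_u=p+(1-2p)\,w/n,$$
which is the value found in [3] under the constraint $\mathbb E|J|\le w$. We ask how far $D^*$ lies below $D_u$.

**Definition (parity code).** The key $\kappa$ is uniform on $\{0,\dots,n\}$. If $\kappa=0$, transmission is uncoded. Otherwise the encoder sends $S$ with bit $\kappa$ replaced by $|S|\bmod 2$. The decoder then outputs $Y$ with bit $\kappa$ replaced by $(|Y|+w)\bmod 2$.

**Definition (jammers).** The *spherical jammer* draws $J$ uniformly among the words of weight $w$. The *parity jammer* draws a uniform word of weight $w$ on the coordinates $\{0,\dots,n\}$ and discards coordinate $0$. Both ignore $X$.

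## III. The Main Results

**Theorem 1.** *Let $p=0$. There is an absolute constant $K$ such that, if $K\sqrt n\le w\le n/K$, the parity code and the parity jammer form a Nash equilibrium and*
$$D^*=\frac{w}{n+1}.$$
*For every $1\le w<n/2$, with $\tau=w/(n+1-w)$,*
$$\frac w{n+1}-\frac{4\tau^2}{n(1-\tau^2)^2}\le D^*\le\frac w{n+1}.\tag{1}$$

**Theorem 2.** *Let $1\le w<n/2$.*

*(a) If $(1-2p)^{n-1}>1-2w/n$, and in particular if $p<w/n^2$, then $D^*<D_u$.*

*(b) For each $c\in(0,1/2)$ there is a constant $K_c$ with the following property. Suppose that either $p\ge w/n$, or both $w\le(\frac12-c)n$ and $p\ge K_c(\log n)/n$. Then uncoded transmission and the spherical jammer form a Nash equilibrium, and $D^*=D_u$.*

The lower bound in (1) is a routine counting bound. The substance of Theorem 1 is the removal of its error term.

### A. Proof of Theorem 1

We treat the two players in turn.

***Part A: the parity code guarantees $w/(n+1)$.***

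Put $N=X+Y$ and $N_0=(|N|+w)\bmod 2$. For $\kappa\ge1$, the parity of $X$ equals $S_\kappa$, so the error in position $\kappa$ is $N_0$. Hence, for every $\kappa$,
$$d(S,\hat S)=|N|+N_0-N_\kappa.\tag{2}$$
Each encoder is a bijection, so $X$ is independent of $\kappa$, and therefore so is $N$. When $p=0$ we have $|N|+N_0\le w$. Averaging (2) over $\kappa$ gives $nD\le wn/(n+1)$.

***Part B: the parity jammer forces $w/(n+1)$.***

It suffices to consider a deterministic code. Put
$$m=n+1,\qquad \delta=w/m,\qquad V=\binom mw.$$
Append a coordinate $0$ to $s$ and to $f(s)$ so that their weights are even. Append one to $y$ and to $g(y)$ so that their weights have the parity of $w$. We keep the same symbols for the extended words. Then $Y$ is uniform on the sphere of radius $w$ about $f(S)$ in $\{0,1\}^m$.

Words with the parity of $w$ are called *outputs*, and the other words are called *midpoints*. The *density* of a set of outputs or midpoints is its size divided by $2^n$. The *mass* of a set $A$ of source words is $\|A\|=|A|/V$. For an output $y$, let
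$$A_y=\{s:d(f(s),y)=w\},\qquad B_y=\{s:d(s,g(y))=w\},\qquad \epsilon(y)=\|A_y\triangle B_y\|.$$
Let $\bar\epsilon$ be the average of $\epsilon(y)$. Note that $\|B_y\|=1$, and that $(S,Y)$ is uniform on the $2^nV$ pairs with $s\in A_y$.

Define the even integer $\Delta=d(S,g(Y))-w$, and let $\gamma=\mathbb E\max(-\Delta,0)$. Since $\sum_y|A_y|=\sum_y|B_y|$, we have $\Pr(\Delta\ne0)=\bar\epsilon/2$. It follows that
$$\mathbb E\Delta=\mathbb E|\Delta|-2\gamma\ge\bar\epsilon-2\gamma.$$
A fraction $\delta$ of $B_y$ differs from $g(y)$ in coordinate $0$. So that coordinate is wrong with probability at most $\delta+\bar\epsilon/2$. It does not count towards the distortion, and therefore
$$nD\ge w-\delta+\bar\epsilon/2-2\gamma.\tag{3}$$
Here $w-\delta=wn/(n+1)$. Moreover,
$$\Pr(\Delta=-2r)\le\binom m{w-2r}\Big/V\le\tau^{2r}.$$
Thus $\gamma\le2\tau^2/(1-\tau^2)^2$, which proves (1).

From now on, let $K\sqrt n\le w\le n/K$. We shall show that $\gamma\le\bar\epsilon/8$. Put $\eta=10^{-3}$. The constants in $O(\cdot)$ are absolute, and $K$ is taken large enough that $\delta$, $m/w^2$ and $1/w$ are as small as required.

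Let $\epsilon_i(x)$ be the mean of $\epsilon$ after $i$ steps of simple random walk on the cube, started at $x$. Here $x$ is an output for even $i$ and a midpoint for odd $i$. Each $\epsilon_i$ has average $\bar\epsilon$. We use the following terms.

- An output $y$ is *clean* if $\epsilon(y)+\epsilon_2(y)\le\eta\delta$. By Markov's inequality, unclean outputs have density $O(\bar\epsilon/\delta)$.
- Two outputs are *adjacent* if they are at distance 2. Adjacent clean outputs are *twins* if their images under $g$ coincide, and *linked* if their images are at distance 2.
- An output is *good* if it is clean and linked to at least half of the $\binom m2$ adjacent outputs. The density of outputs that are not good is denoted by $\beta$.
- A midpoint $u$ is *heavy* if $I_u=\{s:d(f(s),u)=w-1\}$ has mass greater than $\eta$. It is *regular* if it is not heavy and $\epsilon_1(u)+\epsilon_3(u)\le\eta\delta$.

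Let $\alpha=w(m-w)/\binom m2$, so that $\delta\le\alpha\le2\delta$. Two spheres of radius $w$ with centres at distance 2 share mass $\alpha$. At distance $2i\ge4$ they share mass at most $\binom{2i}i\delta^i\le16\delta^2$. Hence, for adjacent clean outputs, up to an error of at most $2\eta\delta$,
$$\|A_y\cap A_{y'}\|\ \text{ is }\ \begin{cases}1&\text{for twins},\\ \alpha&\text{for linked outputs},\\ \text{at most }16\delta^2&\text{otherwise}.\end{cases}\tag{4}$$

Each $s\in A_y$ lies in $A_{y'}$ for exactly $w(m-w)$ adjacent outputs $y'$. Averaging over the adjacent outputs therefore gives
$$\operatorname{avg}_{y'}\|A_y\cap A_{y'}\|=\alpha\|A_y\|.\tag{5}$$
Finally, let $\mu_j(y)$ be the mass of the $s\in A_y$ with $j\in f(s)+y$. Then $\sum_j\mu_j(y)=w\|A_y\|$.

Lemmas 3–5 show that most outputs are good. Lemma 6 shows that good outputs gain essentially nothing. The first lemma excludes error correction, in which $g$ is constant on large patches. Its positivity argument is modelled on the matrix proof of Fisher's inequality [8].

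**Lemma 3.** *If $u$ is regular, then fewer than $w/10$ of the outputs $u+e_j$ are clean and have any one given image under $g$.*

*Proof.* Suppose that the outputs $u+e_j$, $j\in H$, are clean and have a common image, where $h=|H|\ge w/10$. Let $B$ be their common set $B_y$. Put $\xi_j=\mathbf 1\{j\in H\}/h-1/m$. Then
$$\sum_j\xi_j=0,\qquad |\xi_j|\le 1/h,\qquad \sum_j|\xi_j|\le2.$$

Fix an output $z$. For each $s$, write $N=f(s)+z$ and define
$$M^s_{jl}=\begin{cases}N_jN_l&\text{if }|N|=w+2,\\ N_j+N_l-2N_jN_l&\text{if }|N|=w,\\ (1-N_j)(1-N_l)&\text{if }|N|=w-2,\end{cases}$$
with $M^s=0$ otherwise. Let $M=V^{-1}\sum_sM^s$. For $j\ne l$ we have $M_{jl}=\|A_{z+e_j+e_l}\|$. Comparing diagonal entries with row sums in each of the three cases gives
$$wM_{jj}\le\sum_{l\ne j}M_{jl}\le m\bigl(1+\epsilon_1(z+e_j)\bigr).$$

Let $q_+$, $q_0$, $q_-$ be the sums of $\langle\xi,N\rangle^2/V$ over the $s$ with $|N|=w+2$, $w$, $w-2$, respectively. Since $\sum_j\xi_j=0$, we have $\xi^{\mathsf T}M\xi=q_+-2q_0+q_-$. For the same reason, subtracting 1 from every entry of $M$ leaves this quadratic form unchanged. Hence
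$$q_+-2q_0\le\frac{2m}{hw}+\frac{2m}h\sum_j|\xi_j|\,\epsilon_1(z+e_j).$$

Now take $z=u+e_k$ with $k$ uniform. The last sum has mean
$$\sum_j|\xi_j|\,\epsilon_2(u+e_j)\le\eta\delta+\epsilon_3(u)\le2\eta\delta.$$
Therefore
$$\mathbb Eq_+-2\,\mathbb Eq_0\le20m/w^2+40\eta<0.1.\tag{6}$$

We next estimate the two terms directly. Let $C=\{s:d(f(s),u)=w+1\}$, and put $a(s)=|H\cap(f(s)+u)|/h$. The set $A_{u+e_j}$ consists of part of $I_u$, together with all $s\in C$ for which $j\in f(s)+u$. Averaging over $j\in H$ gives
$$\frac1V\sum_{s\in C\cap B}a(s)\ge1-2\eta,\qquad \frac1V\sum_{s\in C}a(s)\le2.$$

For $s\in C$, the event $k\in f(s)+u$ has probability at most $2\delta$. On this event, $|N|=w$ and $\langle\xi,N\rangle^2\le a(s)+\delta^2$. Off it, $|N|=w+2$ and
$$\langle\xi,N\rangle^2\ge2\langle\xi,N\rangle-1\ge2a(s)-1-4\delta.$$
Every other source word that contributes to $q_0$ lies in $I_u$ and has $\langle\xi,N\rangle^2\le1$. Using $\|B\|=1$ and $\mathbb E\|A_z\|\le1+\epsilon_1(u)\le2$, we obtain
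$$\mathbb Eq_+\ge(1-2\delta)(1-4\eta-4\delta)>0.9,\qquad \mathbb Eq_0\le\eta+4\delta+2\delta^2<0.01.$$
This contradicts (6). ∎

**Lemma 4.** *Heavy midpoints have density $O(\bar\epsilon/\delta+\delta\beta)$.*

*Proof.* Midpoints $u$ for which more than $m/100$ of the outputs $u+e_k$ are unclean have density $O(\bar\epsilon/\delta)$. Consider any other heavy $u$.

Let $Q$ be the set of $k$ such that $u+e_k$ is clean and $A_{u+e_k}$ contains at least two thirds of $I_u$. Each $s\in I_u$ is missing from exactly $w-1$ of the sets $A_{u+e_k}$. Hence $|Q|\ge0.99m-3w\ge0.98m$. Any two sets $A_{u+e_k}$ with $k\in Q$ share mass at least $\eta/3$. By (4), the corresponding outputs are twins.

Fix $l\in Q$ and put $y=u+e_l$. Take distinct $j,k\in Q\setminus\{l\}$. A word $s\in A_y$ cannot belong to all three of
$$A_{u+e_j},\qquad A_{u+e_k},\qquad A_{y+e_j+e_k},$$
because the bits $j,k,l$ of $f(s)+y$ would then be pairwise different. Each of the first two sets misses at most $2\eta\delta$ of the mass of $A_y$. Thus $\|A_y\cap A_{y+e_j+e_k}\|\le4\eta\delta$, and by (4) these two outputs are not linked. This covers more than half of the outputs adjacent to $y$, so $y$ is not good.

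Also, $\mu_l(y)=\|I_u\cap A_y\|\ge2\eta/3$. For a given clean $y$, this inequality holds for at most $3w/\eta$ values of $l$. Counting the pairs $(u,l)$ shows that the midpoints under consideration have density at most $3w\beta/(0.98\,\eta m)=O(\delta\beta)$. ∎

**Lemma 5.** *We have $\beta=O(\bar\epsilon/\delta)$.*

*Proof.* We claim that $y$ is good if the following three conditions hold:

1. The output $y$ is clean.
2. Unclean outputs $y'$ contribute at most $\alpha/10$ to the average in (5).
3. At most $m/40$ of the midpoints $y+e_k$ fail to be regular.

If $y+e_j+e_k$ is a twin of $y$, then $\mu_j(y)+\mu_k(y)\ge1-2\eta\delta$ by (4). Label the pair so that $\mu_j(y)\ge0.4$. At most $3w$ indices $j$ satisfy this, so at most $3wm/40$ twins have $y+e_k$ not regular. By Lemma 3, each regular $y+e_k$ accounts for fewer than $w/10$ twins. The total number of twins is at most $0.175\,mw\le\frac\alpha4\binom m2$.

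Let $\lambda$ be the fraction of adjacent outputs linked to $y$. Then (4) and (5) give
$$\alpha(1-\eta\delta)\le\alpha/10+\alpha/4+\lambda\alpha+16\delta^2+2\eta\delta.$$
Hence $\lambda>1/2$, which proves the claim.

Condition 1 fails on a set of density $O(\bar\epsilon/\delta)$. By (5) applied at $y'$, the contribution in condition 2 has average over $y$ equal to
$$2^{-n}\sum_{y'\text{ unclean}}\alpha\|A_{y'}\|\le\alpha\,2^{-n}\sum_{y'\text{ unclean}}\bigl(1+\epsilon(y')\bigr)=\alpha\cdot O(\bar\epsilon/\delta).$$
So condition 2 also fails on a set of density $O(\bar\epsilon/\delta)$. By Lemma 4 and Markov's inequality, condition 3 fails on a set of density $O(\bar\epsilon/\delta+\delta\beta)$. Thus $\beta=O(\bar\epsilon/\delta+\delta\beta)$, and the last term is absorbed for small $\delta$. ∎

The last lemma follows a favourable pair $(s,y)$ as $y$ moves away from $f(s)$. Such pairs multiply geometrically until they reach an output that is not good or has $s\in B_y\setminus A_y$.

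**Lemma 6.** *We have $\gamma\le O(\delta^2\beta)+10^{-3}\bar\epsilon$.*

*Proof.* Fix $s$. An output $y$ has *level* $t$ if $d(f(s),y)=w+2t$, and *depth* $r$ if $d(s,g(y))=w-2r$. Give it the *score* $\phi(y)=2^r$ if $r\ge1$, and $\phi(y)=0$ otherwise. At level $t$, let

- $\Phi_t$ be the total score of the good outputs;
- $b_t$ be the total score of the other outputs;
- $c_t$ be the number of outputs of depth $0$.

Put $L=\lfloor m/1000\rfloor$, so that $w+2L\le m/100$. Consider a good output $y$ at level $t$, where $0\le t<L$. At most $\frac1{50}\binom m2$ adjacent outputs are obtained by flipping a pair that meets $f(s)+y$. So $y$ is linked to at least $0.48\binom m2$ outputs at level $t+1$.

Conversely, an output at level $t+1$ is adjacent to $\binom{w+2t+2}2\le10^{-4}\binom m2$ outputs at level $t$. Along a link the depth falls by at most one, so
$$\phi(y)\le2\bigl(\phi(y')+\mathbf 1\{y'\text{ has depth }0\}\bigr).$$
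Double counting gives $\Phi_t\le10^{-3}(\Phi_{t+1}+b_{t+1}+c_{t+1})$. Iterating,
$$\Phi_0+b_0\le\sum_{t\ge0}b_t+10^{-3}\sum_{t\ge1}c_t+10^{-3L}\Phi_L.\tag{7}$$

We show that the last term is at most 1. Any word has at most $2V$ clean preimages under $g$. Indeed, for each such preimage $y$, the set $A_y$ contains at least $V/2$ points of one fixed sphere of size $V$, while each source word lies in only $V$ sets $A_y$. Also,
$$\sum_{r\ge1}2^r\binom m{w-2r}\le V\sum_{r\ge1}(2\tau^2)^r=O(\delta^2)V.\tag{8}$$
Hence $\Phi_L\le V^2$. For large $K$ we have $V\le(e/\delta)^{\delta m}\le10^L$, as required.

The left side of (7) is either $0$ or at least $2$. We may therefore delete the last term at the cost of doubling the other two.

Now sum over $s$ and divide by $2^nV$. The left side becomes at least $\gamma$, since $2^r\ge2r$. The terms $b_t$ contribute $O(\delta^2\beta)$, by (8). The pairs counted by $c_t$ with $t\ge1$ satisfy $s\in B_y\setminus A_y$, and there are $2^nV\bar\epsilon/2$ such pairs in all. They contribute at most $10^{-3}\bar\epsilon$. ∎

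Lemmas 5 and 6 give $\gamma\le(O(\delta)+10^{-3})\bar\epsilon\le\bar\epsilon/8$. By (3),
$$D\ge\frac w{n+1}+\frac{\bar\epsilon}{4n}.\tag{9}$$
Together with Part A, this proves Theorem 1. ∎

### B. Proof of Theorem 2

***Part A: a gain for small $p$.***

Put $\theta=1-2p$, which is positive under the hypothesis of (a). With probability $\theta/2$, use the parity code with $\kappa$ uniform on $\{1,\dots,n\}$. Otherwise transmit uncoded. As before, $N=J+Z$ is independent of the key, and (2) holds.

Condition on $J$. If $|J|=w$, then $\mathbb E|N|=nD_u$, and for $\kappa$ uniform on $\{1,\dots,n\}$,
$$\mathbb EN_0=\frac{1-\theta^n}2<\frac{1-\theta(1-2w/n)}2=\mathbb EN_\kappa.$$
So the expected number of errors is strictly below $nD_u$. If $|J|<w$, then $\mathbb E|N|\le nD_u-\theta$, and the parity bit adds at most $\theta/2$. This proves (a). Its special case follows from Bernoulli's inequality.

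***Part B: no gain for larger $p$.***

Uncoded transmission guarantees $D_u$. We must show that no deterministic code does better against the spherical jammer. Words now have their original length $n$.

Let $P_t$ be the probability that $J+Z$ equals a given word of weight $t$, and put $\pi_t=\binom ntP_t$. Then $\pi$ is the law of a sum of independent Bernoulli variables, with mean $\bar t=nD_u$ and variance $np(1-p)$. We use two classical facts about any law of a sum of $n$ independent Bernoulli variables:

- The sequence $\pi_t/\binom nt$ is log-concave (Newton's inequalities [9]).
- Every mode is within 1 of the mean (Darroch [10]).

For a pair $(s,y)$, write $T=d(f(s),y)$ and $R=d(s,g(y))$. For each $j$, equally many pairs have $T\le j$ and $R\le j$. We may therefore define
$$x_j=2^{-n}\#\{T\le j<R\}=2^{-n}\#\{R\le j<T\}.$$
Then
$$n(D-D_u)=2^{-n}\sum_{s,y}P_T(R-T)=2^{-n}\sum_{j=0}^{n-1}\Bigl(\sum_{T\le j<R}P_T-\sum_{R\le j<T}P_T\Bigr).$$

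Let $t_0$ maximize $P_t$, so that $P_t$ is nonincreasing for $t\ge t_0$. For $j\ge t_0$, the $j$th term, including the factor $2^{-n}$, is at least $P_j(x_j-x_{t_0-1})-P_{j+1}x_j$, where $x_{-1}=0$. For $j<t_0$, it is at least $-P_{t_0}x_j$. Hence
$$n(D-D_u)\ge\sum_{j\ge t_0}(P_j-P_{j+1})x_j-(n+1)P_{t_0}\sum_{j<t_0}x_j.\tag{10}$$

If $p\ge w/n$, then
$$\frac{P_1}{P_0}=\frac wn\cdot\frac{1-p}p+\Bigl(1-\frac wn\Bigr)\frac p{1-p}\le1.$$
We may then take $t_0=0$, and (10) proves the claim. For the remaining case we need the following lemma.

**Lemma 7.** *Let $1\le k\le n/2-1$, $W=\binom nk$ and $\zeta=(x_{k-1}+x_k+x_{k+1})/W$. Then $x_j=O(n^6)\binom nj\zeta$ for all $j\le n/2$, with an absolute implied constant.*

*Proof.* We first record a fact about balls. If $r\in\{1,2\}$ and $d(a,b)\ge r$, then
$$|\mathrm{Ball}(a,k)\setminus\mathrm{Ball}(b,k+r-1)|\ge\binom{n-r}k\ge W/4.\tag{11}$$
To see this, take $a=0$ and split $b$ into disjoint parts $b'$ and $b''$ with $|b''|=r$. Map each word $v$ of weight $k$ disjoint from $b''$ to itself if $|v+b'|\ge k$, and to $v+b'$ otherwise. This is an injection into the set difference in (11).

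Let $F_y^t=\{s:T\le t\}$ and $G_y^t=\{s:R\le t\}$. Call $y$ *accurate* if
$$\sum_{t=k-1}^{k+1}|F_y^t\triangle G_y^t|\le\frac W{10n}.$$
All but a fraction $20n\zeta$ of the words are accurate. For accurate $y$, the sets $\{s:T=k\}$ and $\{s:R=k\}$ also differ in at most $W/(10n)$ elements.

Let $y,y'$ be accurate and at distance 1. Since $F_y^k\subseteq F_{y'}^{k+1}$, (11) gives $d(g(y),g(y'))\le1$. The sets $\{s:T=k\}$ at $y$ and at $y'$ are disjoint, so $g(y)\ne g(y')$. Thus the images are at distance exactly 1.

Next, let $y,y_1,y',y_2$ be the corners of a square, in cyclic order, all accurate. The words $g(y)$ and $g(y')$ are at distance 0 or 2, so their spheres of radius $k$ share at least $W/n$ points. Hence at least $0.8W/n$ source words satisfy $d(f(s),y)=d(f(s),y')=k$. Each of them lies in exactly one of $F_{y_1}^k$ and $F_{y_2}^k$. This forces $g(y_1)\ne g(y_2)$. By symmetry $g(y)\ne g(y')$, so $g$ maps the square onto a square.

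Call $y$ *settled* if every word within distance 2 of it is accurate. On that ball, $g$ then agrees with an isometry of the cube. An isometry is determined by its values on a ball of radius 1. So settled words at distance 1 have the same isometry.

Unsettled words form a fraction $O(n^3\zeta)$. Join two independent uniform words by replacing coordinates one at a time. Each of the $n+1$ words on this path is uniform. So, except with probability $O(n^4\zeta)$, all of them are settled and have the same isometry. Consequently $g$ agrees with a single isometry outside a fraction $\rho=O(n^4\zeta)$ of the words. Relabelling the channel input and output by this isometry leaves every $x_j$ unchanged, so we may assume that it is the identity.

Let $\rho'$ be the fraction of $s$ with $f(s)\ne s$. By (11), each such $s$ has at least $W/4$ words $y$ with $d(s,y)\le k<d(f(s),y)$. Each resulting pair either has $g(y)\ne y$ or is counted in $x_k$. Hence $\rho'W/4\le x_k+\rho nW$, which gives $\rho'=O(n^5\zeta)$.

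Finally, a pair with $R\le j<T$ has either $g(y)\ne y$, or $g(y)=y$ and $f(s)\ne s$. Therefore $x_j\le(\rho+\rho')\sum_{i\le j}\binom ni$, and the lemma follows. ∎

Now suppose that $K_c(\log n)/n\le p<w/n\le\frac12-c$. Taking $K_c$ large makes both $n$ and $np$ large. We have
$$1-2\bar t/n=(1-2p)(1-2w/n)\ge4c^2.$$

Put $z=1-c^2$. The law proportional to $\pi_tz^t$ is again that of a sum of independent Bernoulli variables. Each success probability falls by at least $p(1-p)(1-z)$, so a mode $t_1$ of this law satisfies
$$t_1\le\bar t-c^2np/2+1.$$
Since $z\pi_{t_1+1}\le\pi_{t_1}$, we obtain
$$\frac{P_{t_1+1}}{P_{t_1}}\le\frac{t_1+1}{z(n-t_1)}\le\frac{1-4c^2}{1-c^2}\le1-3c^2.$$
By log-concavity, $t_0\le t_1$, and $P_j-P_{j+1}\ge3c^2P_j$ for all $j\ge t_1$. Bernstein's inequality gives $\pi_{t_0}\le e^{-c'np}$, where $c'>0$ depends only on $c$.

Let $k$ be a mode of $\pi$. Then $t_1+1\le k\le n/2-1$ and $\pi_k\ge1/(n+1)$. Also $P_{k+1}\ge pP_k$, because flipping one bit lowers the probability of a noise word by a factor of at most $(1-p)/p$.

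The first sum in (10) is therefore at least $3c^2p\,\pi_k\zeta\ge c^2\zeta/n^2$. By Lemma 7, the subtracted term is $O(n^8)\pi_{t_0}\zeta$. Hence
$$n(D-D_u)\ge\bigl(c^2n^{-2}-O(n^8)\,n^{-c'K_c}\bigr)\zeta\ge0$$
for large $K_c$. This proves Theorem 2. ∎

## IV. Illustrations of Theorem 1

### A. A Single Flip

Let $p=0$ and $w=1$. The even integer $\Delta$ is at least $-1$, so $\gamma=0$. By (3), $D^*=1/(n+1)$ for every $n\ge3$. When a Hamming code of length $n$ exists, quantizing the source to it and correcting the flip attains the same value.

### B. Perfect and Almost Perfect Codes

Suppose that a perfect code of radius $w\ge2$ exists. Quantizing to it and correcting all errors costs the mean weight of a ball of radius $w$. After extension to length $n+1$, that ball consists of all words of weights $w,w-2,\dots$. By symmetry, its mean weight on $n$ coordinates is strictly below $wn/(n+1)$.

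For the Golay code, with $n=23$ and $w=3$, this gives
$$23D^*\le\frac{5842}{2048}<2.853,\qquad\text{whereas}\qquad\frac{wn}{n+1}=2.875.$$
Repetition codes give an infinite family of exceptions, with $n=2w+1\ge5$. So the identity $D^*=w/(n+1)$ cannot hold for all parameters.

Within its range, Theorem 1 gives an average-case form of the classical nonexistence of perfect codes [11]. Suppose that a code has mean distance $\bar r$ from a uniform word. Suppose also that each codeword is decoded with error probability at most $P_e$ against the parity jammer. Then (9) implies
$$\bar r+nP_e\ge\frac{wn}{n+1}.$$

## V. Discussion

The parity jammer explains the value $w/(n+1)$. A jammer that always spends exactly $w$ flips gives the user a noiseless parity bit. A jammer that randomizes between $w$ and $w-1$ flips corrupts that bit, at a price. In equilibrium, the parity bit is corrupted exactly as often as each transmitted bit, so the budget is spread over $n+1$ coordinates.

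In the matched systems of [1] and [3], optimality follows from equality in Shannon's converse. Dhingra and Kulkarni [12] have shown that, without a jammer, the same mechanism bounds no-signaling codes. The equilibrium of Theorem 1 is different: neither Shannon's converse nor the counting bound (1) is tight there. The proof uses the fact that one decoder must serve many overlapping spheres.

The gain over uncoded transmission in Theorem 1 is $w/(n(n+1))$, so it is a finite-blocklength effect. The constant $K$ is large, and we have not optimized it. The condition $w\ge K\sqrt n$ comes from the diagonal term in (6). The condition $w\le n/K$ is used throughout Lemmas 3–6.

For $p=0$ and budgets outside this range, other than $w=1$, we prove only (1). We conjecture that $D^*=w/(n+1)$ whenever $w/n$ stays in a compact subset of $(0,1/2)$ and $n$ is large. For fixed $w/n$, Theorem 2 also leaves open the range of $p$ between order $1/n$ and order $(\log n)/n$.

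## VI. Conclusion

We examined how far the binary equilibrium of [3] can be improved when the jammer's budget binds in every block. Without channel noise, a secret parity check always improves on uncoded transmission, and it is exactly optimal for $K\sqrt n\le w\le n/K$. When $w/n$ is bounded away from $1/2$, a logarithmic number of random flips per block is enough to make uncoded transmission exactly optimal again.
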